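# How Few Linear Regions Can a Curve on the Data Manifold Cross?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network cuts the data manifold into linear regions. This partition is commonly measured by counting the boundaries met along a curve between two data points. Existing bounds for random networks treat a curve chosen before the network is drawn. We prove a lower bound, with the optimal leading constant, for all curves on the manifold at once, in Gaussian networks of fixed depth and large width $n$. We then determine how many crossings the best curve saves over the geodesic. With one hidden layer the saving is, up to absolute constants,
$$m^{2/3}\Big(\int\kappa^{2/3}\,dt\Big)\,n^{1/3}\log n,$$
where $m$ is the dimension of the manifold and $\kappa$ is the ambient curvature of the geodesic. With two or more hidden layers the expected saving is $n^{1/2+o(1)}$, even in the full input space.

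## 1 Introduction

A network with ReLU activations is piecewise linear, and the number of its pieces is a standard measure of expressive power (Montúfar et al., 2014). Enumerating the pieces is rarely feasible, so they are usually counted along curves (Raghu et al., 2017; Novak et al., 2018). At initialization, the count along a fixed curve is on average proportional to the number of neurons (Hanin and Rolnick, 2019).

Tiwari and Konidaris (2022) brought this analysis to data on a low dimensional manifold. They bound the density of boundaries from above and the distance to a boundary from below, with constants defined through tangent projections and scalar curvature. Their experiments count regions along curves in the manifold. They leave open the problem of a lower bound on the number of regions.

We prove such a bound for the quantity in those experiments. For a fixed segment, the leading term of the mean is now known (Özkan and Hirsch, 2026). But two data points are joined by many curves, and a curve chosen with knowledge of the network can steer around boundaries. We ask how many crossings cannot be avoided.

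To first order the answer is a multiple of geodesic distance, and curvature plays no further part. Curvature appears in the number of crossings that steering saves. For one hidden layer we determine this number up to absolute constants, including its dependence on the dimension and shape of the manifold. It depends on how the manifold bends in the input space, and cannot be recovered from scalar curvature or any other intrinsic quantity. For deeper networks we construct detours that save polynomially more.

## 2 Preliminaries and Background

We first describe the data and then the network. Appendix C discusses related work.

### 2.1 Data Manifold and Definitions

We absorb the first-layer bias by mapping a raw input $\xi\in\mathbb R^d$ to $x=(\xi,1)/|(\xi,1)|$ on the unit sphere $S^d$. Straight segments become arcs of great circles. The data manifold $M\subseteq S^d$ has dimension $m\ge2$ and geodesic distance $d_M$. The case $M=S^d$ corresponds to unconstrained inputs.

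For distinct $p,q\in M$, let $\lambda=d_M(p,q)$ and let $\gamma:[0,\lambda]\to M$ be a unit-speed minimizing geodesic from $p$ to $q$.

**Definition 2.1.** The *ambient curvature* of $\gamma$ and its *bending* are
$$\kappa(t)=|\gamma''(t)+\gamma(t)|,\qquad \mathcal K_\gamma=\int_0^\lambda\kappa(t)^{2/3}\,dt .$$

The vector $\gamma''+\gamma$ is the second fundamental form of $M$ in $S^d$, evaluated on $\gamma'$. It is orthogonal to $\gamma$ and to the tangent space of $M$.

### 2.2 Linear Regions of Deep ReLU Networks

The network has $L$ hidden layers of width $n$. Starting from $\Phi_0(x)=x$, its pre-activations and features are
$$z_{l,i}(x)=g_{l,i}\cdot\Phi_{l-1}(x),\qquad \Phi_l(x)=\Big(\sqrt{2/n}\,z_{l,1}(x)_+,\dots,\sqrt{2/n}\,z_{l,n}(x)_+,\ \beta\Big),$$
where the $g_{l,i}$ are independent standard Gaussian vectors. After the first layer, this is He initialization with bias variance $\beta^2\ge0$. Normalizing the input changes no activation pattern if $L=1$ or $\beta=0$. For raw inputs of constant norm, it only rescales $\beta$.

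The *state* of a neuron at $x$ is $\mathbf 1\{z(x)>0\}$. A neuron *separates* two points if its states there differ. Its number of *switches* along a curve is the total variation of its state.

Let $N(\varphi)$ be the total number of switches of all neurons along a curve $\varphi$. If $\varphi$ crosses boundaries transversally and one at a time, it passes through $N(\varphi)+1$ successive regions. This is the count computed by Tiwari and Konidaris (2022, Section 4.1).

## 3 Linear Regions Along Curves on the Data Manifold

**Definition 3.1.** The *crossing distance* $T(p,q)$ is the minimum of $N(\varphi)$ over all continuous curves in $M$ from $p$ to $q$. The *saving* is $\Delta=N(\gamma)-T(p,q)\ge0$.

The following results hold under the assumptions in Appendix A, for all sufficiently large $n$. Put
$$s_l=1+l\beta^2,\qquad \rho=\frac1\pi\sum_{l=0}^{L-1}s_l^{-1/2}.$$

**Theorem 3.2.** *There is $C=C(M,L,\beta)$ such that, with probability at least $1-1/n$,*
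$$T(p,q)\ \ge\ \rho\,n\,d_M(p,q)-C\sqrt n\,(\log n)^{3/2}\qquad\text{for all }p,q\in M .$$
*For each fixed minimizing geodesic, $\mathbb E N(\gamma)\le\rho n\lambda+O(\sqrt{n\log n})$.*

Thus $\rho$ is optimal. The power $\sqrt n$ cannot be lowered in general, since for $L=1$ the count $N(\gamma)$ is a sum of $n$ independent copies of a nonconstant variable. The proof is in Appendix E.

Subtracting $T$ from $N(\gamma)$ cancels this shared fluctuation and exposes the effect of geometry. The next theorem is our main result.

**Theorem 3.3.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $L=1$ and let $q$ lie outside the cut locus of $p$. If $\mathcal K_\gamma=0$, then $\Delta=0$. Otherwise, with probability tending to one,*
$$c_*\,m^{2/3}\,\mathcal K_\gamma\,n^{1/3}\log n\ \le\ \Delta\ \le\ C_*\,m^{2/3}\,\mathcal K_\gamma\,n^{1/3}\log n .$$
*The same bounds hold for $\mathbb E\Delta=n\lambda/\pi-\mathbb E\,T(p,q)$.*

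The cut locus has measure zero, so this covers almost every pair of points. The ambient dimension affects only how large $n$ must be. The proof is in Appendix F.

**Theorem 3.4.** *Let $L\ge2$ and $p\ne q$. There are $c,C>0$, depending on $M,\gamma,L,\beta$, such that*
$$c\sqrt n\ \le\ \mathbb E\Delta\ \le\ C\sqrt n\,(\log n)^{3/2}.$$

No curvature is needed here. The proof is in Appendix G.

### 3.1 Intuition for the Theorems

When a curve moves sideways, its count changes by $\pm2$ each time it passes a tangency with a boundary. For one hidden layer, tangencies have density of order $n\kappa$ per unit of swept area.

Consider a bump of length $\ell$ and small slope $a$. Its extra length costs about $na^2\ell$ crossings. It sweeps area $a\ell^2$, so the tangencies contribute a random term of size $\ell\sqrt{n\kappa a}$. Choosing the best direction for the bump gains a further factor $\sqrt m$.

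Cost and gain balance at $a\approx(m\kappa/n)^{1/3}$, giving a saving of $(m\kappa)^{2/3}n^{1/3}$ per unit length. This does not depend on $\ell$, so about $\log n$ scales contribute equally.

A boundary in a later layer bends wherever it meets an earlier boundary. Over a length $h$ its direction changes by about $\sqrt h$, and it crosses a window of length $h$ twice with probability of order $h^2$. At $h\approx n^{-1/2}$, a constant fraction of windows contain a double crossing that can be avoided.

## 4 Examples

### 4.1 Normalized Data

Suppose the raw inputs fill the unit sphere in $\mathbb R^{m+1}$. Then $M$ is a round sphere of radius $1/\sqrt2$, and $\kappa=1$. For one hidden layer and two inputs at angle $\theta\in(0,\pi)$,
$$\mathbb E\,T=\frac{n\theta}{\pi\sqrt2}-\Theta\big(m^{2/3}\,\theta\,n^{1/3}\log n\big).$$

### 4.2 Isometric Manifolds with Different Savings

For an integer $k\ge1$, let
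$$f_k(t)=\tfrac14\big(\cos t,\ \sin t,\ k^{-1}\cos kt,\ k^{-1}\sin kt\big).$$
Append a positive constant coordinate to $(f_k(t),f_k(t'))$ to obtain a torus $M_k\subset S^8$. The speed of $f_k$ does not depend on $k$, so these tori are flat and mutually isometric.

Along the first circle factor, $\kappa^2=4k^2+3$. Take corresponding non-antipodal pairs on that circle. Their crossing distances have the same leading term for every $k$, but their savings for one hidden layer have order $k^{2/3}\lambda n^{1/3}\log n$. Hence no intrinsic quantity can replace $\mathcal K_\gamma$ in Theorem 3.3.

## 5 Discussion and Conclusions

At initialization, the linear regions on a data manifold determine its geodesic distances to first order. The advantage of the best curve over the geodesic has three regimes:

- It is zero for a shallow network along a straight segment.
- It has order $n^{1/3}\log n$ for a shallow network along a curved geodesic.
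- It has expectation $n^{1/2+o(1)}$ for a deep network.

A factor $(\log n)^{3/2}$ remains between the bounds of Theorem 3.4, and we do not prove that the normalized saving in Theorem 3.3 converges. The results concern counts along curves, at fixed depth and before training. They do not count all the $m$-dimensional regions.

## References

- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- B. Dembin, D. Elboim, R. Peled. Minimal surfaces in strongly correlated random environments. Preprint, 2025.
- J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.*, 2023.
- A. Gabrielov. Projections of semi-analytic sets. *Funct. Anal. Appl.*, 1968.
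- B. Gaines, J. Bi. Characterizing the discrete geometry of ReLU networks. arXiv:2606.07728, 2026.
- A. Goujon, A. Etemadi, M. Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615, 2022.
- B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.
- T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- R. Novak, Y. Bahri, D. Abolafia, J. Pennington, J. Sohl-Dickstein. Sensitivity and generalization in neural networks: an empirical study. *ICLR*, 2018.
- F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.
- R. Özkan, C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.
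- Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.
- M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017.
- S. Tiwari, G. Konidaris. Effects of data geometry in early deep learning. *NeurIPS*, 2022. arXiv:2301.00008.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Ziesche. First passage percolation in Euclidean space and on random tessellations. arXiv:1611.02005, 2016.

## A Assumptions

**A1.** The network is as in Section 2.2, with $L$ and $\beta$ fixed.

**A2.** $M$ is a fixed compact, connected, real-analytic submanifold of $S^d$ without boundary, of dimension $m\ge2$.

**A3.** For Theorem 3.3 only, $q$ is outside the cut locus of $p$.

The constants $c,C$ and those in $O(\cdot)$ may depend on $M,L,\beta$, and on $\gamma$ once it is fixed. The symbols $\lesssim,\gtrsim$ and the constants $c_0,C_0$ involve absolute constants only.

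## B Additional Background

Write $\theta(x,x')$ for the angle between two vectors and $g$ for a standard Gaussian vector. On $M$, both $\theta(x,x')$ and $|x-x'|$ are at least $c\,d_M(x,x')$, and both equal $d_M(x,x')+O(d_M(x,x')^3)$. We also use the following standard facts.

**B1 (Crofton's formula).** The neuron $g$ separates $x$ from $x'$ with probability $\theta(x,x')/\pi$. Its expected number of switches on a piecewise smooth spherical curve of length $\ell$ is $\ell/\pi$. If the curve joins $x$ to $x'$, the probability of two or more switches is therefore at most $(\ell-\theta(x,x'))/(2\pi)$.

**B2 (Two slabs).** For unit vectors $u,u'\in\mathbb R^{d+1}$ with $|u\cdot u'|\le1/2$,
$$\Pr\big(|g\cdot u|\le\alpha|g|,\ |g\cdot u'|\le\alpha'|g|\big)\le C\alpha\alpha'.$$
For $\alpha,\alpha'\le1/10$ the event forces $|g|\le2|g^\perp|$, where $g^\perp$ is the component orthogonal to $u,u'$, and the bound follows by conditioning on $g^\perp$. A constraint with a larger parameter can be dropped.

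**B3 (Relative VC inequality;** Boucheron et al., 2005, Theorem 5.1**).** Consider the subsets of $\mathbb R^{d+1}$ defined by Boolean combinations of at most ten polynomial inequalities of degree at most two. With probability at least $1-n^{-3}$, every such set $E$ satisfies
$$\big|\#\{i\le n:g_i\in E\}-n\Pr(E)\big|\le C\big(\sqrt{n\Pr(E)\log n}+\log n\big).$$

**B4 (Uniform finiteness;** Gabrielov, 1968**).** Let $f(a,t)$ be real-analytic near $Q\times[0,1]$, with $Q$ a compact box. The number of connected components of $\{t\in[0,1]:f(a,t)=0\}$ is bounded uniformly in $a\in Q$. Hence so is the total variation of $t\mapsto\mathbf 1\{f(a,t)>0\}$.

**B5 (Concentration;** Vershynin, 2018**).** A sum of $n$ independent centered variables, bounded by $B$ and of variance at most $V$, has absolute value $\lesssim\sqrt{nVu}+Bu$ with probability at least $1-2e^{-u}$. For $u\le n$, an average of $n$ independent variables of sub-exponential norm at most $B$ deviates from its mean by $\lesssim B\sqrt{u/n}$, with the same probability. A binomial variable of mean $\mu$ is at least $\mu-\sqrt{2\mu u}$ with probability at least $1-e^{-u}$.

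**B6 (Sudakov–Fernique).** If two centered Gaussian vectors satisfy $\mathbb E(\Gamma_i-\Gamma_j)^2\ge\mathbb E(\Gamma'_i-\Gamma'_j)^2$ for all $i,j$, then $\mathbb E\max\Gamma\ge\mathbb E\max\Gamma'$.

**B7 (Lindeberg replacement;** see Chatterjee, 2005**).** Let $Y_1,\dots,Y_n\in\mathbb R^F$ be i.i.d. and centered, and let $Y'$ be centered Gaussian with the same covariance. Then
$$\Big|\mathbb E\max\sum_iY_i-\sqrt n\,\mathbb E\max Y'\Big|\lesssim\Big(n\big(\mathbb E\|Y_1\|_\infty^3+\mathbb E\|Y'\|_\infty^3\big)\log^2F\Big)^{1/3}.$$
To see this, replace the maximum by $\tau^{-1}\log\sum_k e^{\tau y_k}$, at a cost of at most $\tau^{-1}\log F$. The third derivative of this function in direction $y$ is at most $8\tau^2\|y\|_\infty^3$ in absolute value. Exchange the summands one at a time and optimize $\tau$.

## C Related Work

Hanin and Rolnick (2019), Goujon et al. (2022), and Tiwari and Konidaris (2022) bound expected boundary densities on fixed sets. Özkan and Hirsch (2026) find the leading term for Gaussian networks on fixed segments and convex domains. Our $\rho$ is the corresponding Kac–Rice density. The new content of Theorem 3.2 is that no curve chosen after the network can beat it.

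Gaines and Bi (2026) bound the diameter of the adjacency graph of linear regions. The quantity $T$ is the analogue on $M$ of distance in that graph. For hyperplanes in flat space, straight lines are optimal, as used by Ziesche (2016). Plan and Vershynin (2014) control the number of random hyperplanes separating two points, which measures their ambient distance.

Theorem 3.3 is closest in method to work on curves in a random potential. The accumulation of equal gains over many scales appears in grid matching (Leighton and Shor, 1989) and the random field Ising model (Ding and Wirth, 2023). Otto et al. (2025) find the asymptotic minimum of Dirichlet energy in independent Brownian potentials, and Dembin et al. (2025) treat higher codimension. The dyadic rounding and nested tents below are adapted from this literature.

Our contribution is to reduce the crossing problem to a problem of that type, and to determine the effects of curvature and dimension. The potential here is neither Gaussian nor independent along the curve, so we prove the estimates we need.

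## D Proof Sketch

For Theorem 3.2, we inscribe successively finer polygons in an arbitrary curve. Each refinement adds a nonnegative number of crossings, whose fluctuation is controlled by the added length.

For Theorem 3.3, summation by parts splits the count into a tangency term and a count of crossings in the wrong direction. The second term concentrates. The first has Brownian-type increments with variance proportional to $\kappa$. We bound its maximum by chaining and by comparison with a Gaussian tree.

For Theorem 3.4, we try one fixed detour in each window of length about $n^{-1/2}$.

## E Proof of Theorem 3.2

Put $\eta=\sqrt{(\log n)/n}$ and $\theta_l(x,x')=\theta(\Phi_l(x),\Phi_l(x'))$. We say that a bound holds *with overwhelming probability* if its failure probability can be made smaller than any prescribed power of $1/n$ by adjusting its constants.

**Proposition E.1.** *Fix $x,x'\in M$ and let $\delta=d_M(x,x')$. With overwhelming probability, for all $0\le l<L$,*
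$$|\Phi_l(x)|^2=s_l+O(\eta),\qquad \theta_l(x,x')\ge c\delta,\qquad \theta_l(x,x')=\delta/\sqrt{s_l}+O(\delta^2+\delta\eta).$$

*Proof.* Condition on the features $U,V$ of the two points in one layer. Let $\theta=\theta(U,V)$, and let $U',V'$ be the next features. The quantities
$$|U'|^2-\beta^2,\qquad |U'|^2-|V'|^2,\qquad |U'-V'|^2$$
are averages of $n$ independent terms. While $|U|,|V|\in[1/2,C]$, these terms have sub-exponential norms $O(1)$, $O(|U-V|)$ and $O(|U-V|^2)$ respectively. By the arc-cosine formula (Cho and Saul, 2009), their means are
$$|U|^2,\qquad |U|^2-|V|^2,\qquad |U-V|^2-\tfrac2\pi|U||V|(\sin\theta-\theta\cos\theta).$$

The last mean equals $|U-V|^2+O(|U-V|^3)$. It is also at least $|U-V|^2/2$, by the symmetry $g\mapsto-g$ and the inequality $(a-b)^2\le2(a_+-b_+)^2+2(a_--b_-)^2$.

Induction with B5 gives the norm estimate, together with
$$|\Phi_l(x)|-|\Phi_l(x')|=O(\delta\eta),\qquad c\delta\le|\Phi_l(x)-\Phi_l(x')|=\delta+O(\delta^2+\delta\eta).$$
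Now use the identity $4|U||V|\sin^2(\theta/2)=|U-V|^2-(|U|-|V|)^2$. ∎

Let $\mathcal N$ be an $n^{-3}$-net of $(M,d_M)$ with $O(n^{3m})$ points. With overwhelming probability, Proposition E.1 holds for all pairs in $\mathcal N$. For such pairs and any $r\ge0$,
$$d_M(x,x')\ge r\quad\Longrightarrow\quad\theta_l(x,x')\ge r/\sqrt{s_l}-Cr(r+\eta).\tag{1}$$
Indeed, use the bound $\theta_l\ge c\delta$ when $\delta\ge r/c$, and the expansion otherwise.

Let $G_l$ be the event that $\Phi_0,\dots,\Phi_l$ are $C$-Lipschitz on $M$, with norms in $[1/2,C]$. It depends only on the first $l$ layers. It has overwhelming probability, by the norm estimate on $\mathcal N$ and the $O(\sqrt n)$ bound on the operator norm of a Gaussian matrix.

**The lower bound.** Fix $0\le l<L$ and condition on the first $l$ layers, assuming $G_l$ and (1). Let $H(x,x')$ count the neurons of layer $l+1$ that separate $x$ from $x'$.

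By B1, $H(x,x')$ is binomial with mean $n\theta_l(x,x')/\pi$. The quantity $H(x,x')+H(x',x'')-H(x,x'')$ is twice the number of neurons separating $x'$ from both other points, so it is twice a binomial variable. By B5, with overwhelming probability,
$$\text{each of these quantities is at least }\mu-C\sqrt{\mu\log n},\tag{2}$$
where $\mu$ is its mean, for all pairs and triples in $\mathcal N$.

Let $\hat x$ be a net point nearest to $x$. With overwhelming probability, $H(x,\hat x)\le\log n$ for all $x\in M$. Indeed, all weight vectors have norm $O(\sqrt n)$, so a separating neuron has $|z(\hat x)|\le n^{-2}$. At each net point this occurs independently for each neuron, with probability $O(n^{-2})$.

Now take any $p,q$ and any curve between them. Choose $K$ with $1/\eta\le2^K<2/\eta$. Let $x_j$ be the first point of the curve at distance $j\lambda2^{-K}$ from $p$, for $0\le j\le2^K$. Let $\Lambda_k$ and $H_k$ be the sums of $\theta_l$ and $H$ over consecutive pairs in
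$$\hat x_0,\ \hat x_{2^{K-k}},\ \hat x_{2\cdot2^{K-k}},\ \dots,\ \hat x_{2^K}.$$
Set $\Lambda_{-1}=H_{-1}=0$. The layer has at least $H_K-2^{K+1}\log n$ switches on the curve.

The sequence $\Lambda_k$ is nondecreasing, and (1) gives $\Lambda_k\ge\lambda/\sqrt{s_l}-C_12^{-k}$ for $0\le k\le K$. Thus
$$E:=\Lambda_K-\lambda/\sqrt{s_l}+C_12^{-K}\ge0,\qquad \Lambda_k-\Lambda_{k-1}\le E+C2^{-k}.$$
Each $H_k-H_{k-1}$ is a sum of at most $2^k$ quantities covered by (2). By Cauchy–Schwarz,
$$
\begin{aligned}
H_K&\ge\frac{n\Lambda_K}\pi-C\sum_{k=0}^K\sqrt{2^kn(E+2^{-k})\log n}\\
&\ge\frac{n\lambda}{\pi\sqrt{s_l}}+\Big(\frac{nE}\pi-C\sqrt{2^KnE\log n}\Big)-CK\sqrt{n\log n}.
\end{aligned}
$$
The bracket is at least $-C2^K\log n$. Summing over the layers proves the lower bound.

**The geodesic.** On $G_l$ we have $\theta_l\le Cd_M$. Proposition E.1 therefore gives
$$\mathbb E[\theta_l(x,x')\mathbf 1_{G_l}]\le\delta/\sqrt{s_l}+C(\delta^2+\delta\eta).$$
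Sum this over finer and finer dyadic partitions of $\gamma$. By monotone convergence, the length of $(\Phi_l/|\Phi_l|)\circ\gamma$, multiplied by $\mathbf 1_{G_l}$, has mean at most $\lambda/\sqrt{s_l}+C\eta$. Apply B1 to each neuron of layer $l+1$.

It remains to bound the contribution of the exceptional events. By B4, an affine function of $\gamma(t)$ has boundedly many switches. Induction over the layers gives $N(\gamma)\le Cn^L$ for every network. Taking $\Pr(G_l^c)\le n^{-L}$ completes the proof. ∎

## F Proof of Theorem 3.3

If $\mathcal K_\gamma=0$, then $\gamma$ is an arc of a great circle. By analyticity the whole circle is a geodesic of $M$, so A3 forces $\lambda<\pi$. Each neuron then switches at most once on $\gamma$, and $\Delta=0$.

Assume $\mathcal K_\gamma>0$. Fix a small $r>0$ with $\lambda/r$ an integer. Constants will not depend on $r$, and $o(\cdot)$ refers to $n\to\infty$ with $r$ fixed. Choose $h=r2^{-K}$ within a factor two of $n^{-1/3}(\log n)^{2/5}$, with $K$ an integer. Put
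$$J=\lambda/h,\qquad t_j=jh,\qquad\gamma_j=\gamma(t_j),\qquad R=n^{1/3}\log n .$$
Then $nh^2+J\log n+n^{2/3}h=o(R)$.

### F.1 Reduction to a Variational Problem

By A3, $\gamma$ is the unique minimizing geodesic. It extends backwards, still minimizing, to a point $p_*=\gamma(-t_*)$ whose cut locus avoids $q$.

Geodesic polar coordinates about $p_*$ give an analytic chart $\Psi(t,v)$ around $\gamma([0,\lambda])$, with $v\in\mathbb R^{m-1}$ small. In this chart $\Psi(t,0)=\gamma(t)$ and $d_M(p_*,\Psi(t,v))=t_*+t$. By the Gauss lemma, $\partial_t\Psi$ is a unit vector orthogonal to the $v$-derivatives. Write $|w|_t=|\partial_v\Psi(t,0)w|$.

For $v=o(1)$ and $w=O(h)$, Taylor expansion about the midpoint gives
$$\theta\big(\Psi(t,v),\Psi(t+h,v+w)\big)^2=h^2+(1+o(1))|w|_t^2+O(h^4).\tag{3}$$

Call $v=(v_0,\dots,v_J)$ *admissible* if $v_0=v_J=0$ and $|v_{j+1}-v_j|\le h(\log n)^{-1/30}$ for all $j$. Define its energy by
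$$D(v)=\frac1h\sum_j|v_{j+1}-v_j|_{t_j}^2 .$$
By Cauchy–Schwarz, $\max_j|v_j|^2\le CD(v)$.

Let $x_j=\Psi(t_j,v_j)$, and let $\varphi_v(t)=\Psi(t,v(t))$, where $v(t)$ is the linear interpolation of $v$. By B4 there is a constant $B$, independent of $r$ and $n$, that bounds the switches of any neuron on $\gamma$ and on any single piece of any $\varphi_v$. We choose $B$ also to bound the total variation of $\mathbf 1\{g\cdot\gamma'>0\}$.

For one neuron $g$, let $\sigma(x)=1$ if $g\cdot x>0$ and $\sigma(x)=-1$ otherwise. Put
$$\varepsilon_j=\sigma(\gamma_{j+1}-\gamma_j),\qquad\chi_j=\tfrac12(\varepsilon_{j-1}-\varepsilon_j).$$
Call $j$ a *turning index* if $\chi_j\ne0$. By the mean value theorem there are at most $B$ turning indices. Define
$$X(v)=\tfrac12\sum_{j=0}^{J-1}|\sigma(x_{j+1})-\sigma(x_j)|,\qquad S(v)=\sum_{j=1}^{J-1}\chi_j\big(\sigma(x_j)-\sigma(\gamma_j)\big).$$
Let $W(v)$ count the *wrong-way crossings*, meaning the indices $j$ with $\varepsilon_j(\sigma(x_{j+1})-\sigma(x_j))<0$. Then $W(0)=0$ and
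$$X(v)=\tfrac12\sum_j\varepsilon_j\big(\sigma(x_{j+1})-\sigma(x_j)\big)+2W(v).$$
Summation by parts yields the exact identity
$$X(v)-X(0)=S(v)+2W(v).\tag{4}$$
We use a subscript $i$ for the $i$th neuron, and set $Z(v)=\sum_{i=1}^n(S_i(v)-\mathbb ES(v))$.

**Proposition F.1.** *With probability $1-O(n^{-3})$,*
$$\sup_v\{-Z(v)-nD(v)\}-o(R)\ \le\ \Delta\ \le\ \sup_v\{-Z(v)-nD(v)/7\}+o(R),$$
*where the suprema are over admissible $v$.*

*Proof.* Assume the event in B3. Assume also that $N(\gamma)\le n\lambda/\pi+C\sqrt{n\log n}$, which holds with the required probability by B1 and B5.

*Step 1: an optimal curve passes through the points of an admissible sequence.* For $j<J$, let $x_j$ be its first point at distance $t_*+t_j$ from $p_*$. Put $x_J=q$ and $d_j=\theta(x_j,x_{j+1})$. Since $d_M(x_j,x_{j+1})\ge h$, we have $d_j\ge h-Ch^3$.

Let $\eta'=\sqrt{(\log n)/(nh)}$, so that $\eta'=O(h(\log n)^{-1/10})$. By B3,
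$$N(\gamma)\ge T(p,q)\ge(1-C\eta')\frac n\pi\sum_jd_j .$$
Hence $\sum_jd_j\le\lambda+C\eta'$, and each $d_j$ is at most $h+C\eta'$.

It follows that $d_M(p,x_j)+d_M(x_j,q)\le\lambda+o(1)$. By compactness and the uniqueness of $\gamma$, all $x_j$ lie within $o(1)$ of $\gamma([0,\lambda])$. Thus $x_j=\Psi(t_j,v_j)$, with $v_j=o(1)$ and $v_{j+1}-v_j=O(h)$. Now (3) gives $|v_{j+1}-v_j|^2\le Ch\eta'$. So $v$ is admissible, and $T(p,q)\ge\sum_iX_i(v)$.

*Step 2: sampling misses few switches.* Let $v$ be any admissible sequence. If $g$ switches at least twice on the $j$th piece of $\varphi_v$, then $g\cdot\varphi_v$ has a zero and a critical point on that piece. Since $|\varphi_v''|\le C$ there,
$$|g\cdot\varphi_v'(t_j+)|\le Ch|g|,\qquad|g\cdot x_j|\le Ch^2|g| .$$
By B2 and B3, at most $C(nh^3+\log n)$ neurons satisfy these conditions. Each has at most $B$ switches on the piece. Summing over $j$,
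$$0\le N(\varphi_v)-\sum_iX_i(v)\le C(nh^2+J\log n)=o(R).\tag{5}$$

*Step 3: wrong-way crossings concentrate.* Let $\tau$ and $\tau_0$ be the unit directions of $x_{j+1}-x_j$ and $\gamma_{j+1}-\gamma_j$. These chords differ by $O(|v_{j+1}-v_j|+h|v_j|)$, so
$$\alpha_j:=|\tau-\tau_0|\le C\big(|v_{j+1}-v_j|/h+|v_j|\big).$$
A wrong-way crossing forces $|g\cdot\tau|\le\alpha_j|g|$ and $|g\cdot(x_j+x_{j+1})|\le Ch|g\cdot\tau|$. By B2 it has probability at most $Ch\alpha_j^2$. These probabilities sum to at most $CD(v)$. Applying B3 to each $j$ and then Cauchy–Schwarz gives
$$\Big|\sum_i(W_i(v)-\mathbb EW(v))\Big|\le C\sqrt{JnD(v)\log n}+CJ\log n\le\frac{nD(v)}{1000}+o(R).$$

By B1 and (3), $\mathbb EX(v)-\mathbb EX(0)=(\frac1{2\pi}+o(1))D(v)+O(h^2)$. Centering (4) and summing over neurons now shows that
$$Z(v)+\frac{nD(v)}7-o(R)\le\sum_i\big(X_i(v)-X_i(0)\big)\le Z(v)+nD(v)+o(R).$$
Combine this with Step 1 and (5), noting that $\varphi_0=\gamma$. ∎

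### F.2 The Variance of the Tangency Term

Divide $[0,\lambda)$ into half-open blocks $I$ of length $r$. Let $S_I$ and $Z_I$ be the parts of $S$ and $Z$ with $t_j\in I$. Let $\kappa_I$ and $|\cdot|_I$ be the curvature and norm at the left endpoint of $I$. Put
$$\|v\|_I=h\sum_{t_j\in I}|v_j|_I,\qquad D_I(v)=\frac1h\sum_{t_j\in I}|v_{j+1}-v_j|_I^2 .$$
On $I$ we have $|\kappa(t)-\kappa_I|\le Cr$. For small $r$, the squared norms $|\cdot|_t^2$ and $|\cdot|_I^2$ agree within a factor two, and hence so do $D$ and $\sum_ID_I$.

**Proposition F.2.** *For large $n$ and all sequences $v,v'$ with entries $O((\log n)^{-1/30})$,*
$$(c_0\kappa_I-Cr)\|v-v'\|_I\le\operatorname{Var}\big(S_I(v)-S_I(v')\big)\le C_0(\kappa_I+Cr)\|v-v'\|_I .$$

*Proof.* Let $E_j$ be the event that $j$ is a turning index and that $g$ separates $x=\Psi(t_j,v_j)$ from $x'=\Psi(t_j,v'_j)$. Put $\delta_j=|v_j-v_j'|_{t_j}$, which we may assume is positive. Up to a null set, $E_j$ is the event
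$$|g\cdot a_1|<\tfrac h2|g\cdot b_1|,\qquad|g\cdot a_2|<\tfrac{\delta_j}2|g\cdot b_2|,$$
where
$$a_1=\frac{\gamma_{j+1}-\gamma_{j-1}}{2h},\quad b_1=\frac{\gamma_{j+1}-2\gamma_j+\gamma_{j-1}}{h^2},\quad a_2=\frac{x+x'}2,\quad b_2=\frac{x-x'}{\delta_j}.$$
Up to uniform $o(1)$ errors, these four vectors are $\gamma',\gamma'',\gamma,\nu$ at $t_j$. Here $\nu$ is a unit tangent vector of $M$ orthogonal to $\gamma'$.

Condition on $(g\cdot a_1,g\cdot a_2)=(h\xi_1/2,\delta_j\xi_2/2)$. For fixed $\xi$, the density of this pair tends to $1/(2\pi)$. The conditional law of $(g\cdot b_1,g\cdot b_2)$ approaches that of $(\kappa(t_j)\zeta_1,\zeta_2)$, with $\zeta_1,\zeta_2$ independent standard Gaussians.

On $E_j$ we have $|\xi|\le C|g^\perp|$, where $g^\perp$ is the component of $g$ orthogonal to $a_1,a_2$. Dominated convergence in $\xi$ therefore gives
$$\frac{\Pr(E_j)}{h\delta_j}=\frac{\kappa(t_j)}{2\pi}\,\mathbb E|\zeta_1\zeta_2|+o(1)=\frac{\kappa(t_j)}{\pi^2}+o(1).\tag{6}$$
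The error is uniform because $(t_j,\nu)$ ranges over a compact set.

Let $E_j'\subseteq E_j$ be the event that the block also contains another turning index. Then $\mathbf 1\{g\cdot\gamma'>0\}$ alternates at three times within $2r$ of $t_j$, so $g\cdot\gamma''$ vanishes in that range. Consequently $|g\cdot b_1|\le Cr|g|$, and B2 gives $\Pr(E_j')\le Crh\delta_j$.

The variable $Y=S_I(v)-S_I(v')$ is bounded by $2B$ and vanishes outside $\bigcup_jE_j$. It has absolute value $2$ on each of the disjoint events $E_j\setminus E_j'$. Thus
$$4\sum_j\Pr(E_j\setminus E_j')\le\mathbb EY^2\le4\sum_j\Pr(E_j)+4B^2\sum_j\Pr(E_j').$$
Finally, $(\mathbb EY)^2\le C\|v-v'\|_I^2=o(\|v-v'\|_I)$. For large $n$, all the $o(1)$ terms are absorbed into $Cr$. ∎

### F.3 The Upper Bound on the Saving

Write $A_I=\kappa_I+Cr>0$ for the coefficient in the upper bound of Proposition F.2.

**Proposition F.3.** *With probability $1-O(n^{-3})$, every admissible $v$ satisfies*
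$$|Z_I(v)|\le C_0(mA_I)^{2/3}rR+\frac{nD_I(v)}{30}+Cn^{2/3}\max_j|v_j| .$$

*Proof.* Use orthonormal coordinates for $|\cdot|_I$. Put $a=(mA_I/n)^{1/3}$ and $\ell_k=r2^{-k}$ for $0\le k\le K$.

The *level-$k$ nodes* are the $2^k+1$ multiples of $\ell_k$ in the closure of $I$. Round $v$ at these nodes to the lattice $(a\ell_k/\sqrt m)\mathbb Z^{m-1}$ and interpolate linearly. Call the result $v^k$, and set $v^{-1}=0$. Each rounding error is at most $a\ell_k/2$. The values of $v^k-v^{k-1}$ at the level-$k$ nodes lie in the level-$k$ lattice. Define
$$y_k=1+\frac1{ar}\sum_{\text{level-}k\text{ nodes}}|v^k-v^{k-1}|_I .$$

For $k\ge1$, let $\mathcal D_k$ be the Dirichlet energy of the difference between the unrounded interpolants at levels $k$ and $k-1$. These differences have orthogonal derivatives, so $\sum_k\mathcal D_k\le D_I(v)$. By Cauchy–Schwarz, the norms of the nodal values of the $k$th difference sum to at most $\sqrt{r\mathcal D_k}/2$. Hence $y_k\lesssim1+\sqrt{\mathcal D_k/r}/a$ for $k\ge1$, and
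$$\sum_{k=0}^Ky_k\lesssim K+\frac{\sqrt{KD_I(v)/r}}a+\frac{\max_j|v_j|_I}{ar}.\tag{7}$$

The increment $v^k-v^{k-1}$ is specified by at most $2m2^k$ integers, whose absolute values sum to at most $m2^k(y_k-1)$. Since $\sum_{i\in\mathbb Z}e^{-|i|}\le e$, the weights $\exp(-2m2^ky_k)$ sum to at most one over all possible increments. Put
$$u_k=4\log n+2m\sum_{i\le k}2^iy_i,\qquad\bar y_k=\frac{u_k}{m2^k}\ge y_k .$$
Then $e^{-u_k}$ sums to at most $n^{-4}$ over all possible histories $(v^0,\dots,v^k)$.

By Proposition F.2, the variance of $S_I(v^k)-S_I(v^{k-1})$ is $\lesssim A_I\ell_k\,ar\,y_k$. Apply B5 with parameter $u_k$ to every history arising from an admissible sequence. Outside an event of probability at most $2(K+1)n^{-4}$,
$$|Z_I(v^k)-Z_I(v^{k-1})|\lesssim\big(r\sqrt{nmA_Ia}+Bm2^k\big)\bar y_k\lesssim na^2r\,\bar y_k .$$
The last step uses $mA_I=na^3$ and $2^k\le r/h=o(n^{1/3})$.

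Also $\sum_k\bar y_k\lesssim\log n+\sum_ky_k$ and $K\lesssim\log n$. Summing over $k$ and using (7),
$$|Z_I(v^K)|\lesssim na^2r\log n+na\sqrt{rD_I(v)\log n}+na\max_j|v_j|_I .$$
The arithmetic–geometric mean inequality puts this in the stated form.

It remains to pass from $v^K$ to $v$. Apply B3 and (6) to each event $E_j$ for this pair. Since $|v_j-v^K_j|_I\le ah/2$,
$$|Z_I(v)-Z_I(v^K)|\le C(nah+J\log n)=o(R),$$
which is absorbed into the first term. ∎

Sum Proposition F.3 over the blocks. The energy terms total at most $nD(v)/15$. The last terms total at most
$$Cr^{-1}n^{2/3}\sqrt{D(v)}\le nD(v)/20+o(R).$$
Since $1/15+1/20<1/7$, Proposition F.1 gives
$$\Delta\le C_0m^{2/3}R\sum_IrA_I^{2/3}+o(R).$$
The sum tends to $\mathcal K_\gamma$ as $r\to0$. Fix $r$ so that it is at most $2\mathcal K_\gamma$. This proves the upper bound with failure probability $O(n^{-3})$. Since $\Delta\le Bn$, the bound also holds in expectation.

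### F.4 The Lower Bound on the Saving

Call a block *curved* if $c_0\kappa_I\ge2Cr$, with the constants of Proposition F.2. On such a block, the variance in that proposition is $\gtrsim\kappa_I\|v-v'\|_I$.

**Proposition F.4.** *For a curved block $I$, with probability tending to one, there is an admissible $v$ vanishing outside the interior of $I$ such that*
$$-Z_I(v)-2nD_I(v)\gtrsim(m\kappa_I)^{2/3}rR .$$

*Proof. Step 1: a family of curves.* Let $Q=\lfloor\log n/(10\log32)\rfloor$. For each $0\le k<Q$, divide $I$ into $32^k$ equal intervals. These intervals $U$ form a tree with at most $n^{1/10}$ vertices. Define the tent $\tau_U(t)=\operatorname{dist}(t,\mathbb R\setminus U)$. For large $n$, its corners are grid points.

By a volume argument, the unit ball of $|\cdot|_I$ contains a set $\Omega$ of $2^{m-1}$ points at mutual distance at least $1/2$. For each labeling $\omega=(\omega_U)$ of the tree by elements of $\Omega$, set
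$$v^\omega=a\sum_U\omega_U\tau_U,\qquad a=\alpha(m\kappa_I/n)^{1/3},$$
where $\alpha>0$ is a small absolute constant.

We have $|v^\omega|_I\le ar$, and the slopes are at most $aQ$, so $v^\omega$ is admissible. The derivatives of the tents are orthogonal, which gives
$$D_I(v^\omega)\le a^2rQ.\tag{8}$$

*Step 2: separation.* For two labelings, let $\mathcal U$ be the set of intervals where the labels differ but all ancestor labels agree. These intervals are disjoint. On the middle half of any $U\in\mathcal U$,
$$|v^\omega-v^{\omega'}|_I\ge a|U|\Big(\frac18-\sum_{i\ge1}32^{-i}\Big)\ge\frac{a|U|}{12}.$$
Let $\Gamma$ be the centered Gaussian vector with the covariance of $(Z_I(v^\omega))_\omega$. By Proposition F.2,
$$\mathbb E(\Gamma_\omega-\Gamma_{\omega'})^2\gtrsim n\kappa_Ia\sum_{U\in\mathcal U}|U|^2 .$$

*Step 3: comparison with a tree.* Take an independent standard Gaussian for each interval $U$ and each labeling of $U$ and its ancestors. Let $\xi_U(\omega)$ be the one selected by $\omega$, and put $\Gamma'_\omega=\sum_U|U|\xi_U(\omega)$. Summing over the intervals in $\mathcal U$ and their descendants gives
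$$\mathbb E(\Gamma'_\omega-\Gamma'_{\omega'})^2\le3\sum_{U\in\mathcal U}|U|^2 .$$
Choose labels greedily from the root. At each interval this takes the largest of $2^{m-1}$ fresh Gaussians, so $\mathbb E\max\Gamma'\gtrsim rQ\sqrt m$. By B6,
$$\mathbb E\max\Gamma\gtrsim rQ\sqrt{nm\kappa_Ia}=\sqrt\alpha\,(m\kappa_I)^{2/3}n^{1/3}rQ.\tag{9}$$

*Step 4: return to the network.* If $S_I(v^\omega)\ne0$ for some $\omega$, then for some $j$,
$$|g\cdot\gamma'(t_j)|\le Ch|g|,\qquad|g\cdot\gamma_j|\le Cn^{-1/3}|g| .$$
By B2 this has probability at most $CJhn^{-1/3}=O(n^{-1/3})$. Hence the vector $Y=(\mathbb ES_I(v^\omega)-S_I(v^\omega))_\omega$ satisfies
$$\mathbb E\|Y\|_\infty^2+\mathbb E\|Y\|_\infty^3\le Cn^{-1/3}.$$
Its dimension $F$ obeys $\log F\le mn^{1/10}$. Its Gaussian counterpart therefore satisfies
$$\mathbb E\|Y'\|_\infty^3\le C(n^{-1/3}\log F)^{3/2}\le Cn^{-1/3}.$$

By B7, the mean of $\max_\omega(-Z_I(v^\omega))$ differs from $\mathbb E\max\Gamma$ by $O(n^{13/45})=o(R)$. By the Efron–Stein inequality, its variance is at most $2n\mathbb E\|Y\|_\infty^2=O(n^{2/3})=o(R^2)$. So, with probability tending to one, this maximum satisfies (9) with a smaller absolute constant.

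By (8), $2nD_I(v^\omega)\le2\alpha^2(m\kappa_I)^{2/3}n^{1/3}rQ$. A sufficiently small absolute $\alpha$ proves the proposition. ∎

Join the sequences obtained on the curved blocks, and put $v=0$ elsewhere. Then $Z=\sum_IZ_I$ and $D\le2\sum_ID_I$. Proposition F.1 gives, with probability tending to one,
$$\Delta\ge c_0m^{2/3}R\sum_{I\text{ curved}}r\kappa_I^{2/3}-o(R).$$
The omitted blocks have $\kappa_I\le Cr$, so the sum is at least $\mathcal K_\gamma/2$ for small $r$. Since $\Delta\ge0$, the lower bound in expectation follows too. This proves Theorem 3.3. ∎

## G Proof of Theorem 3.4

The upper bound follows from the two parts of Theorem 3.2. For the lower bound we construct local detours.

Put $h=\alpha n^{-1/2}$ and consider a window $[t_0-h,t_0+h]\subseteq[0,\lambda]$. Let $e_1=\gamma'(t_0)$, and let $e_2$ be a unit tangent vector orthogonal to it. For $w\in\mathbb R^2$ define
$$\psi_l(w)=\Phi_l\big(\exp_{\gamma(t_0)}(w_1e_1+w_2e_2)\big).$$
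In these coordinates the geodesic is $t\mapsto(t,0)$. The *detour* is
$$t\mapsto\big(t,\ A\sqrt h\,(h-|t|)\big),\qquad|t|\le h .$$
We will choose $A$ first and then $\alpha$. Until then, constants do not depend on $A$, $\alpha$ or $t_0$, and $n$ is large enough that $A\sqrt h\le1$.

**Proposition G.1.** *For suitable $A$ and $\alpha$, with probability bounded away from zero, the detour has at least two fewer switches than the geodesic window.*

*Proof. Step 1: regularity of the features.* Recall the events $G_l$ from Appendix E. On $G_l$, the maps $\psi_0,\dots,\psi_{l+1}$ are almost surely differentiable at any fixed $w$, since no pre-activation in these layers vanishes there. Write $P_l(w)=D\psi_l(w)-D\psi_l(0)$, and use the Frobenius norm.

Conditionally on the first $l$ layers, on $G_l$,
$$\mathbb E\|P_{l+1}(w)\|^2\le4\|P_l(w)\|^2+4\,\mathbb E\big[|g^{\mathsf T}D\psi_l(0)|^2\,\mathbf 1\{g\text{ separates }\psi_l(0),\psi_l(w)\}\big].$$
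The separation event has probability $O(|w|)$, and depends only on the direction of a planar projection of $g$. Given this direction, $\mathbb E(g\cdot u)^2\le2|u|^2$ for every $u$. Induction gives
$$\mathbb E\big[\|P_l(w)\|^2\mathbf 1_{G_l}\big]\le C|w|\qquad(|w|\le1).$$

By symmetry, $\mathbb E[2\cdot\mathbf 1\{g\cdot u>0\}(g\cdot u')(g\cdot u'')]=u'\cdot u''$ for $u\neq0$. Applying Chebyshev's inequality layer by layer, the Gram matrix of $\psi_l(0),\partial_1\psi_l(0),\partial_2\psi_l(0)$ converges in probability to $\operatorname{diag}(s_l,1,1)$.

Let $F_l$ be the event that $G_l$ holds, that this Gram matrix is within $1/10$ of its limit in operator norm, and that
$$\int_{-h}^h\|P_l(w(t))\|^2dt\le C_1h^2\tag{10}$$
along both the geodesic and the detour. It depends only on the first $l$ layers. By Fubini's theorem and Markov's inequality, we can choose $C_1$ so that $\Pr(F_l)\ge1-1/(10L)$ for all $l<L$.

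*Step 2: few neurons switch twice on the detour.* Assume $F_l$. Let $u(t)$ be $\psi_l/|\psi_l|$ along the detour, and let $e=\partial_1(\psi_l/|\psi_l|)(0)$. Then $|e|\ge c$, and for almost every $t$,
$$|u'(t)-e|\le C\big(\|P_l(w(t))\|+A\sqrt h+h\big).$$
The length of $u$ exceeds its chord by at most
$$\int\Big(|u'|-\frac{u'\cdot e}{|e|}\Big)dt\le\frac1{2|e|}\int|u'-e|^2dt\le C(1+A^2)h^2 .$$
By B1, a neuron of layer $l+1$ switches at least twice on the detour with conditional probability at most
$$C(1+A^2)h^2.\tag{11}$$

*Step 3: the features entering the last layer are bent.* Write $\psi=\psi_{L-1}$ and
$$V=\psi(h,0)+\psi(-h,0)-2\psi(0).$$
On $F_{L-1}$, (10) gives $|V|\le Ch^{3/2}$.

Consider the neurons of layer $L-1$ with $z(\gamma(t_0))<0$ and $z(\gamma(t_0+h))>h$. This is where we use $L\ge2$. By Proposition E.1, with probability tending to one, their two input vectors have norms of order one and an angle of order $h$.

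Each neuron then has the stated property with conditional probability at least $ch$. Indeed, it suffices that the planar projection of its weight vector lie in the appropriate half of the separating wedge and have norm at least $C$. Since $nh\to\infty$, with probability tending to one there are at least $cnh$ such neurons.

In their coordinates, $\psi(0)$ and $D\psi(0)$ vanish, while $V$ is at least $\sqrt{2/n}\,h$. Therefore
$$\operatorname{dist}\big(V,\operatorname{span}\{\psi(0),\partial_1\psi(0),\partial_2\psi(0)\}\big)\ge ch^{3/2}.\tag{12}$$

*Step 4: an avoidable double crossing.* Condition on the first $L-1$ layers, assuming $F_{L-1}$ and (12). For a last-layer neuron $g$, put
$$\xi_0=g\cdot\psi(0),\quad\xi_1=g\cdot\frac{\psi(h,0)-\psi(-h,0)}{2h},\quad\xi_2=g\cdot\partial_2\psi(0),\quad\xi_3=\frac{g\cdot V}{h^{3/2}}.$$
By (10), the vector defining $\xi_1$ equals $\partial_1\psi(0)+O(\sqrt h)$. The covariance matrix of $\xi$ thus has eigenvalues in $[c,C]$. Hence, with probability at least $ch^2$,
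$$-h^{3/2}<\xi_0<0,\qquad|\xi_1|\le\sqrt h,\qquad1\le\xi_2\le2,\qquad6\le\xi_3\le7.\tag{13}$$
On this event the pre-activation is negative at the center of the window. At the endpoints it equals $\xi_0\pm h\xi_1+h^{3/2}\xi_3/2\ge h^{3/2}$. So the neuron switches at least twice on the geodesic.

Along the detour, the derivative of the pre-activation is
$$-\operatorname{sgn}(t)A\sqrt h\,\xi_2+\zeta(t),\qquad\zeta(t)=\xi_1+g\cdot b(t),$$
where $b$ is determined by the earlier layers and $\int|b|^2\le Ch^2$ by (10). Given any $\xi$ satisfying (13), the vector $g$ has mean of norm at most $C$ and covariance at most the identity. By Markov's inequality, $\int\zeta^2\le C_2^2h^2$ with conditional probability at least $1/2$, where $C_2$ does not depend on $A$ or $\alpha$.

Choose $A=C_2^2$. At parameter distance $s\le h$ from either endpoint, the pre-activation is then at least
$$h^{3/2}+C_2^2\sqrt h\,s-C_2h\sqrt s>0 .$$
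Thus, with probability at least $ch^2=c\alpha^2/n$, the neuron is *helpful*: it switches at least twice on the geodesic window and never on the detour.

*Step 5: no offsetting loss.* Call a neuron *harmful* if it switches at least twice on the detour. Any other neuron switches no more often on the detour than on the geodesic window, because the endpoints agree. Choose $\alpha$ so that (11) is at most $1/(10Ln)$.

With probability at least $1/2$, all the $F_l$ hold, (12) holds, and the first $L-1$ layers contain no harmful neuron. Given these layers, the last-layer neurons are independent, and no neuron is both helpful and harmful. The conditional probability of at least one helpful neuron and no harmful one is therefore at least
$$\Big(1-\frac1{10n}\Big)^n\Big(1-\Big(1-\frac{c\alpha^2}n\Big)^n\Big)\ge\frac9{10}\big(1-e^{-c\alpha^2}\big)>0 .$$
This proves the proposition. ∎

The geodesic contains $\lfloor\lambda/(2h)\rfloor$ windows with disjoint interiors. Replace each window by its detour whenever this lowers the count. Switches add under concatenation, so linearity of expectation gives $\mathbb E\Delta\ge c\sqrt n$. This proves Theorem 3.4. ∎
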